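# Equations of Motion and a Sharp Equilibration Threshold for Two-Layer CNNs in the Proportional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermodynamic theories of feature learning assume that noisy gradient descent reaches the Bayesian posterior and that this posterior is nearly Gaussian. We test both assumptions rigorously for a two-layer convolutional network (CNN). The activation is odd, bounded and smooth, and the inputs are Gaussian. Sample size, channel number and input dimension are proportional, and the number of patches is comparable to their size. For arbitrary labels of bounded mean square, and at any fixed strength of feature learning, Langevin training of the standardized weights follows closed equations of motion. These converge exponentially fast to the Gaussian equations of state of Seroussi, Naveh and Ringel, in their high-dimensional form. The law of all the weights settles in logarithmic time, in total variation, and stays put for a stretched-exponential time. For single-filter teachers, an explicit number $\Lambda$ decides whether this law is the posterior: asymptotically it is if $\Lambda<1$, and the two are singular if $\Lambda>1$. A linear teacher and a sigmoidal student always give $\Lambda<1$. The Gaussian theory thus describes training even where training fails to sample the posterior.

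## 1 Introduction

A thermodynamic description replaces the weights of a trained network by a few collective variables. Seroussi, Naveh and Ringel [1] proposed layer-wise second moments for this role. They derived equations of state (EoS) for them, controlled by a feature learning scale $\chi$. For a two-layer CNN they solved the EoS and found agreement with experiments far outside the perturbative regime. They left open a mathematical justification, the uniqueness of solutions, and the approach to equilibrium.

The derivation of the EoS passes from training to the Gibbs measure, and from there to a Gaussian ansatz. Both steps are in doubt once $\chi$ is of order one. The loss is then non-convex, and the energy of one channel varies by an amount that diverges with the dimension. We study the training process itself, in the two-layer model of [1]. Under the assumptions of Section 1.1 we prove the following.

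1. The second moments and mean predictions obey closed equations of motion, which converge to the unique solution of the EoS at a dimension-free rate. Across channels, the weights are asymptotically Gaussian in every direction (Theorem 1).
2. In logarithmic time, the joint law of the weights approaches the posterior conditioned on a set that we call the Gaussian phase (Theorem 2).
3. A single-channel partition function tests whether this phase carries almost all of the posterior or almost none of it (Theorem 3). For single-filter teachers this gives an explicit threshold between logarithmic and stretched-exponential equilibration (Theorem 4).

Adaptive-kernel equations are derived by physics methods in [1–3], and dynamical mean-field equations for a fixed dataset in [4]. Large deviation results for wide Bayesian networks on fixed data appear in [5, 6]. Rubin, Seroussi and Ringel [7] predicted that the single-neuron action develops non-Gaussian minima through a first-order transition; see also [8, 9]. Our threshold is a rigorous dynamical counterpart of that picture.

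Mean-field Langevin dynamics [10] satisfies log-Sobolev inequalities uniformly in the number of particles [11, 12], given such an inequality for a single particle. Here the dimension of one particle diverges, and Theorem 4 shows that equilibration can really be slow. Other results on posterior sampling and Langevin training of wide networks include [13–15]. Trapping by entropic barriers is known in tensor PCA [16]. We know of no earlier equilibration threshold for a non-linear network with both layers trained in this limit.

### 1.1 Problem Statement

An input $x\in\mathbb R^{N\times S}$ consists of $N$ patches $x_i\in\mathbb R^S$, and $d=NS$. The network has $C$ channels:

$$f(x)=\frac1{\sqrt{NC}}\sum_{c=1}^C\sum_{i=1}^N a_{ic}\,\phi\big(w_c\cdot x_i/\sqrt S\big).$$

The choice $\phi(h)=\sigma_a\operatorname{erf}(\sigma_wh)$ gives the model of [1, Sec. 2.3]. A channel is $\theta_c=(a_c,w_c)\in\mathbb R^D$, with $D=N+S$. The channels form the columns of $\Theta\in\mathbb R^{D\times C}$. We write $\gamma$ for the standard Gaussian measure in any dimension. Training is the diffusion

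$$d\Theta_t=-\nabla U(\Theta_t)\,dt+\sqrt2\,dY_t,\qquad U=\tfrac12\|\Theta\|_F^2+\frac1{2\sigma^2}\sum_{\mu\le n}(f(x_\mu)-y_\mu)^2, \tag{1}$$

where $Y$ is a Brownian motion and $\Theta_0\sim\gamma$. This is gradient descent with weight decay and noise, in which each layer's learning rate is proportional to its prior variance. Let $\rho_t$ be the law of $\Theta_t$, and let $\pi\propto e^{-U}$ be the posterior.

We assume throughout:

- **(A1)** $S\to\infty$, while $N/S$, $n/d$ and $C/d$ stay between positive constants.
- **(A2)** $\sigma>0$ is fixed. The activation is odd and $C^3$, and it is bounded together with its first three derivatives.
- **(A3)** The training inputs $x_1,\dots,x_n$ and test inputs $x_{n+1},\dots,x_{2n}$ are independent standard Gaussians. The labels may depend on the inputs in any way, subject to $|y|^2=O(n)$.

No smallness is required of any constant. In particular $n^2/(Cd)$, which sets the strength of feature learning, may be any fixed number.

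All theorems hold with probability tending to one over the inputs. Other probabilities refer to the initialization and the noise. The letters $K$ and $\kappa$ denote large and small positive constants that do not depend on $S$. An event is *negligible* if its probability is at most $K\exp(-\kappa S^{0.9})$. For matrices, $\|\cdot\|$ is the operator norm.

Vectors indexed by examples lie in $\mathbb R^{2n}$, and $\Pi$ projects on the training coordinates. Put $y_C=y/\sqrt C$, padded with zeros, and define

$$\Phi(w)_{\mu i}=\frac{\phi(w\cdot x_{\mu i}/\sqrt S)}{\sqrt N},\qquad \psi(\theta)=\Phi(w)a,\qquad F(\Theta)=\frac1C\sum_c\psi(\theta_c).$$

The outputs of the network are $\sqrt C\,F$. The discrepancy is $\hat r=\Pi(y_C-F)/\sigma^2$, and the second moment is $\hat\Sigma=\Theta\Theta^{\mathsf T}/C$. Channel $c$ has drift $-\theta_c+\nabla(\hat r\cdot\psi)(\theta_c)$, with the gradient taken at fixed $\hat r$.

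## 2 Results

### 2.1 Equations of Motion in the Feature Learning Regime

Let $b_j$ be the normalized Hermite coefficients of $\phi$. Set

$$b=b_1,\qquad \tilde b^2=\sum_{j\ge3}b_j^2,\qquad k(t)=\sum_{j\ge3}(j+1)b_j^2e^{-(j+1)t}.$$

For $r\in\mathbb R^{2n}$, and for a symmetric $D\times D$ matrix $M$ with off-diagonal block $M^{aw}$, define

$$(\mathcal AM)_\mu=\frac b{\sqrt d}\langle x_\mu,M^{aw}\rangle,\qquad T_r=\frac b{\sqrt d}\sum_\mu r_\mu x_\mu,\qquad B_r=2\mathcal A^*r=\begin{pmatrix}0&T_r\\T_r^{\mathsf T}&0\end{pmatrix}.$$

The equations of motion, started from $\Sigma_0=I$, are

$$\begin{aligned}\dot\Sigma_t&=2(I-\Sigma_t)+B_{r_t}\Sigma_t+\Sigma_tB_{r_t},\\ \sigma^2r_t&=\Pi(y_C-\bar F_t),\qquad \bar F_t=\mathcal A\Sigma_t+\int_0^tk(t-s)\,r_s\,ds.\end{aligned} \tag{2}$$

The linear part of $\phi$ adapts the weights, and its non-linear part supplies a memory term. In terms of the filter block $\Sigma^{ww}\succ0$, the stationary equations on the training set read

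$$\begin{gathered}r=(Q+\sigma^2I)^{-1}y_C,\qquad (\Sigma^{ww})^{-1}=I-T_r^{\mathsf T}T_r,\\ Q_{\mu\nu}=\frac{b^2}d\sum_ix_{\mu i}^{\mathsf T}\Sigma^{ww}x_{\nu i}+\tilde b^2\delta_{\mu\nu}.\end{gathered} \tag{3}$$

Note that $T_r^{\mathsf T}T_r=\partial(r^{\mathsf T}Qr)/\partial\Sigma^{ww}$. So (3) is the two-layer EoS of [1] with the kernel in its large-$S$ form, and without the fluctuation term that the analytical solution in [1] also drops.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The EoS (3) have a unique solution. Write $r_*$ for its discrepancy and $\Sigma_*=(I-B_{r_*})^{-1}$. Then $\chi_*:=\|T_{r_*}\|^2\le1-\kappa$, and the solution of (2) satisfies*

$$\|\Sigma_t-\Sigma_*\|_F+|r_t-r_*|\le Ke^{-\kappa t}.$$

*(b) For every $t\le e^{\kappa\sqrt S}$ we have $|\mathbb EF(\Theta_t)-\bar F_t|\le S^{-\kappa}$. Moreover, $\Theta_t$ can be coupled to a matrix $\Theta^G_t$ with independent $\mathcal N(0,\Sigma_t)$ columns so that, outside a negligible event,*

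$$\|\Theta_t-\Theta_t^G\|\le S^{-\kappa}\sqrt C.$$

The first bound in (b) controls the root-mean-square error of the predicted mean outputs, on both training and test points. The second makes the histogram of $e\cdot\theta_c$ asymptotically Gaussian, uniformly over unit vectors $e$.

### 2.2 Relaxation to the Gaussian Phase

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Two runs with independent initializations and the same noise satisfy $\|\Theta_t-\Theta'_t\|_F\le S^Ke^{-\kappa t}$ for all $t\le\sqrt S$, outside a negligible event.*

*(b) There is a set $\mathcal G$ of weights, the Gaussian phase, such that for all $t\le e^{\kappa\sqrt S}$,*

$$\mathrm{TV}\big(\rho_t,\pi(\cdot\mid\mathcal G)\big)\le S^Ke^{-\kappa t}+e^{-\kappa\sqrt S}.$$

### 2.3 When Training Samples the Posterior

The mean-field action of a single filter is $\frac12|w|^2-\frac12|\Phi(w)^{\mathsf T}r_*|^2$. We attach a coupling $\lambda$ to its second term and set

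$$\mathcal Z(\lambda)=\int\exp\Big(\frac\lambda2|\Phi(w)^{\mathsf T}r_*|^2\Big)\gamma(dw).$$

**Theorem 3.** *Assume (A1)–(A3).*

*(a) If $\log\mathcal Z(\lambda)\le S^{0.9}$ for some fixed $\lambda>1$, then $\mathrm{TV}(\rho_t,\pi)\le S^Ke^{-\kappa\min(t,\sqrt S)}$ for all $t$.*

*(b) If $\log\mathcal Z(1)\ge\delta S$ for some fixed $\delta>0$, then $\mathrm{TV}(\rho_t,\pi)\to1$ uniformly over $t\le e^{\kappa\sqrt S}$.*

### 2.4 Analytical Solution: Single-Filter Teachers

Let $y(x)=\sum_ia_i^*g(w^*\cdot x_i)$, with deterministic unit vectors $a^*,w^*$ and a fixed odd Lipschitz function $g$. Let $Z,Z'$ be independent standard normals. Put $g_1=\mathbb E[Zg(Z)]$ and $g_\perp(z)=g(z)-g_1z$.

Suppose that $b\ne0$, $n/d\to\alpha$ and $C/d\to\alpha'$. Define $\mathfrak m>0$, $\vartheta$ and $s\in(-1,1)$ by

$$\frac1{\mathfrak m}=\sigma^2+\tilde b^2+\frac{b^2}{1+\alpha b^2\mathfrak m},\qquad\vartheta=\frac{\alpha\mathfrak m}{\sqrt{\alpha'}},\qquad s+\frac{\alpha b^2\mathfrak m\,s}{1-s^2}=b\vartheta g_1. \tag{4}$$

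Finally set

$$\Upsilon(p,q)=\mathbb E\Big[\Big(\frac sbZ+\vartheta g_\perp(Z)\Big)\phi(pZ+\sqrt qZ')\Big],\qquad\Lambda=\sup_{p\ne0,\ q>0}\frac{\Upsilon(p,q)^2}{p^2+q-1-\log q}.$$

**Theorem 4.** *In this setting, under (A1)–(A3), we have $\|T_{r_*}-s\,a^*w^{*\mathsf T}\|\to0$, and hence $\chi_*\to s^2$. Moreover:*

*(a) If $\Lambda<1$, training from random initialization reaches the posterior in time $O(\log S)$, as in Theorem 3(a).*

*(b) If $\Lambda>1$, it stays at total variation distance $1-o(1)$ from the posterior until time $e^{\kappa\sqrt S}$.*

*(c) If $g$ is linear, and $\phi$ is non-decreasing and concave on $[0,\infty)$, then $\Lambda=s^2<1$ for all $\alpha,\alpha',\sigma$.*

*(d) If $g$ is non-linear and $\phi(h)=\sigma_a\operatorname{erf}(\sigma_wh)$, then at fixed $\alpha$ we have $\Lambda<1$ for large $\alpha'$ and $\Lambda>1$ for small $\alpha'$.*

Part (c) covers the teacher and student of [1, Sec. 2.3]. The filter variance along $w^*$ tends to $1/(1-s^2)$, which diverges as $\alpha'\to0$ if $g_1\neq0$. Fast equilibration therefore persists at arbitrarily strong feature learning.

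## 3 Discussion

In this model the Gaussian EoS have a wider range of validity as a theory of training than their Bayesian derivation suggests. Theorem 1 holds on both sides of the threshold. When $\Lambda>1$, independent runs agree with each other and with the EoS, and their law is stationary to high accuracy. Yet they do not sample the posterior. Agreement between seeds and a flat loss curve therefore do not certify equilibrium.

Theorem 1 also limits what is learned. On test points the memory term in (2) vanishes. The mean predictor is thus asymptotically linear until time $e^{\kappa\sqrt S}$, whatever the labels are.

We do not treat deeper networks, structured inputs, other learning rate ratios, or the critical case $\Lambda=1$. Nor do we determine the posterior when $\Lambda>1$. No exponent has been optimized.

## 4 Methods

### 4.1 Convexity Along the Trajectory

The Hessian of $U$ is a positive semidefinite term plus one block for each channel. We show that along the trajectory every block is close to $I-B_{\hat r}$. This matrix may be indefinite at first. However, (2) drives it to $\Sigma_*^{-1}\succ0$, and from then on training is contracting.

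Three arguments make this precise.

- A given discrepancy can correlate with the non-linear part of only a few nearly orthogonal channels. This is the Bessel argument of statistical query bounds [17].
- Removing one channel changes the drift of all the others by a bounded amount. Girsanov's theorem then decouples it, in the spirit of [18].
- The Maurey–Pisier rotation [19] joins two runs through a path of typical runs. This turns local contraction into global contraction.

Splitting $\phi$ into a linear part and an effective ridge is familiar from random features [20]. The first line of (2) is a Bures–Wasserstein gradient flow, as in [21].

### 4.2 Standard Tools

We use Bernstein's inequality, nets and subgaussian matrix bounds as in [22], Kirszbraun's extension theorem, and the following facts.

- **(T1)** For $p\ge2$, $\|h-\mathbb Eh\|_{L^p(\gamma)}\le K\sqrt p\,\|\nabla h\|_{L^p(\gamma)}$ [19].
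- **(T2)** The Ornstein–Uhlenbeck semigroup at time $t$ is a contraction from $L^2(\gamma)$ to $L^{1+e^{2t}}(\gamma)$ [23].
- **(T3)** In any dimension, a continuous martingale started at zero with total quadratic variation at most $v$ reaches norm $u$ with probability at most $Ke^{-\kappa u^2/v}$ [24].
- **(T4)** If a locally integrable scalar kernel $a$ is completely monotone, so is the solution $R$ of $R+a*R=a$. In particular $0\le R\le a$ [25, Ch. 5].

The diffusion (1) does not explode. The outputs are linear in the read-out weights, so Itô's formula bounds $\mathbb E\sum_c|a_c|^2$ by a polynomial in $S$, uniformly in time. The force from the loss is polynomially bounded in these weights.

On $\|\Theta\|_F\le S^2$, all functions used below have Lipschitz constants polynomial in $S$. Bounds that fail with negligible probability at fixed times therefore extend to all times up to $\sqrt S$, with slightly worse constants, by a union bound over a grid of mesh $S^{-K}$. We use this without further comment.

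## Supplementary Information

### S1 Estimates for Channels and Layers

In this section $\epsilon$ is either $S^{-1/100}$ or $S^{-1/2000}$, and $\omega=\epsilon^{1/8}$.

Put $\varphi(h)=\phi(h)-bh$, and let $\tilde\psi$ be $\psi$ with $\varphi$ in place of $\phi$. Then $\psi(\theta)=\mathcal A(\theta\theta^{\mathsf T})+\tilde\psi(\theta)$. Writing $\tilde\psi_\zeta=\zeta\cdot\tilde\psi$, we have

$$\nabla(\zeta\cdot\psi)=B_\zeta\theta+\nabla\tilde\psi_\zeta.$$

A channel is *$\varepsilon$-regular* if $\big||a|-\sqrt N\big|$, $|a|_\infty$ and $\big||w|-\sqrt S\big|$ are all at most $\varepsilon\sqrt S$. Two channels are *$\varepsilon$-orthogonal* if $|a\cdot a'|$ and $|w\cdot w'|$ are at most $\varepsilon S$. For $l=0,1,2$ let

$$Z_l(x)=\sum_iu_i\,\varphi^{(l)}(w\cdot x_i/\sqrt S)\,(v\cdot x_i)^l.$$

Here $v$ is a unit vector. The vector $u$ is a unit vector when $l\le1$, and $u=a/\sqrt N$ when $l=2$. Define

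$$\beta_\zeta(\theta)=\sup_{l,u,v}\ n^{-1/2}\Big|\sum_\mu\zeta_\mu Z_l(x_\mu)\Big|.$$

Since $n\asymp S^2$, differentiation gives, for regular $\theta$,

$$|\nabla\tilde\psi_\zeta|\le K\sqrt S\,\beta_\zeta,\qquad\|\nabla^2\tilde\psi_\zeta\|\le K\beta_\zeta. \tag{5}$$

Let $\Gamma^{(j)}$ be the Gram matrix in $L^2(\gamma)$ of the components of the $\tilde\psi_\mu$ of Hermite degree $j$ in $w$.

**Lemma 1.** *Fix $K_0$. With probability tending to one, the inputs have the following properties.*

*(i) The $2n\times d$ input matrix has norm at most $K\sqrt n$, so $\|\mathcal A\|\le K$. Also $\|x_\mu\|\le K\sqrt S$ for all $\mu$, and $\|\Phi(w)\|\le K\sqrt S$ for all $|w|\le S^2$.*

*(ii) Let $\varepsilon\in\{\epsilon^3,K_0\epsilon\}$. If $\theta_1,\dots,\theta_m$ are $\varepsilon$-regular and pairwise $\varepsilon$-orthogonal, then $\sum_j\beta_\zeta(\theta_j)^2\le K(1+m\varepsilon)|\zeta|^2$ for every $\zeta$.*

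*(iii) $\|\Gamma^{(1)}\|+\sum_{j\ge3}(j+1)\|\Gamma^{(j)}-b_j^2I\|\le\epsilon$.*

*Proof.* (i) These are subgaussian matrix bounds. The last one fails with probability $e^{-n}$ for a fixed $w$, which beats a net of size $e^{KS\log S}$.

(ii) Let $Z_l,Z_l'$ belong to two different channels. Their summands are independent odd functions of the patches. With $h=w\cdot x_1/\sqrt S$, this gives

$$\mathbb EZ_lZ'_l=(u\cdot u')\,\mathbb E\big[\varphi^{(l)}(h)\varphi^{(l)}(h')(v\cdot x_1)^l(v'\cdot x_1)^l\big].$$

For $l=2$ we have $u\cdot u'=O(\varepsilon)$. For $l\le1$ the expectation is Lipschitz in $(w,w')/\sqrt S$, and it vanishes when this pair is orthonormal. For $l=0$ that follows from independence. For $l=1$ it holds because $\varphi'(h)\varphi'(h')$ then contains only Hermite degrees four and higher. So $\mathbb EZ_lZ_l'=O(\varepsilon)$ in every case, while $\mathbb EZ_l^2\le K$.

We pass to empirical averages. The variables $Z_0,Z_1$ are $K$-subgaussian. Bernstein's inequality gives $\mathbb P(|Z_2|>z)\le2e^{-\kappa\min(z^2,z/\varepsilon)}$. Also $|Z_2|\le K\varepsilon S$ when $\|x\|\le K\sqrt S$.

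Hence $V=Z_lZ_l'\mathbf 1_{\|x\|\le K\sqrt S}$ satisfies $\mathbb EV^2e^{\lambda|V|}\le K$ with $\lambda=\kappa/(\varepsilon^2S)$. Its empirical mean deviates by $\varepsilon$ with probability at most $2e^{-n\lambda\varepsilon+Kn\lambda^2}\le2e^{-\kappa S/\varepsilon}$. This beats a net of size $e^{KS\log S}$ over all parameters, and it covers the diagonal case too.

The Gram matrix of the $m$ vectors $(Z_l(x_\mu)/\sqrt n)_\mu$ therefore has norm at most $K(1+m\varepsilon)$. This proves (ii).

(iii) Write $x_{\mu i}=\sqrt S\,s_{\mu i}\hat x_{\mu i}$ with $|\hat x_{\mu i}|=1$. Let $\hat b_j(s)$ be the Hermite coefficients of $\varphi(s\,\cdot)$. Only odd $j$ occur, and

$$\Gamma^{(j)}_{\mu\nu}=\frac1N\sum_i\hat b_j(s_{\mu i})\hat b_j(s_{\nu i})(\hat x_{\mu i}\cdot\hat x_{\nu i})^j.$$

With high probability, all $|s_{\mu i}-1|$ and all off-diagonal inner products are at most $S^{-0.45}$. The sums $\sum_j(j+1)(\hat b_j(s)^2+\hat b_j'(s)^2)$ are bounded near $s=1$. So the diagonals contribute $O(S^{-0.45})$. The off-diagonal parts with $j\ge5$ contribute $O(nS^{-2.25})$.

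Now condition on the $s_{\mu i}$. Since $\hat b_1(1)=0$, the matrix $\Gamma^{(1)}$ is the Gram matrix of independent centered vectors in $\mathbb R^d$ with subgaussian norm $KS^{-0.45}/\sqrt d$. Thus $\|\Gamma^{(1)}\|\le KS^{-0.9}$.

Let $M$ be the off-diagonal part of $\Gamma^{(3)}$, and expand $\mathbb E\operatorname{Tr}M^4$ in cycles. If a cycle has four distinct examples, sign symmetry forces its four patch indices to agree. The other $O(n^3)$ cycles each contribute at most $\max\mathbb EM_{\mu\nu}^4$. Hence

$$\mathbb E\operatorname{Tr}M^4\le Kn^4N^{-3}S^{-6}+Kn^3(NS^3)^{-2}\le K/S.$$

So $\|M\|\le S^{-1/5}$ with high probability. ∎

From now on we fix such inputs. Call a family of channels *spread* if they are $\epsilon^3$-regular and pairwise $\epsilon^3$-orthogonal. Choose $K_0$ so that moving each member by at most $\epsilon\sqrt S$ leaves the family $K_0\epsilon$-regular and $K_0\epsilon$-orthogonal.

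Let $K_1$ be a large constant and $\zeta$ a unit vector. Call $\theta$ *$\zeta$-good* if it is $\epsilon^3$-regular and

$$\beta_\zeta(\theta)\le K_1\epsilon^{3/2},\qquad\sup_{|\theta'-\theta|\le\epsilon\sqrt S}\beta_\zeta(\theta')\le K_1\epsilon^{1/2}.$$

Otherwise call it *bad*. Put $k_\varrho=\sum_{j\ge3}(j+1)b_j^2\varrho^j$.

**Lemma 2.** *(i) A spread family has at most $2\epsilon^{-3}$ bad members. The bad set has $\gamma$-measure at most $\exp(-\kappa\epsilon^6S)$.*

*(ii) On the good set, $\nabla\tilde\psi_\zeta$ agrees with an odd, $K\sqrt\epsilon$-Lipschitz field $\Psi_\zeta$ defined on all of $\mathbb R^D$.*

*(iii) Let $\theta,\theta'$ be standard Gaussians with correlation $\varrho\in[0,1]$. Let $\zeta,\zeta',e$ be unit vectors, let $\|M\|_F\le1$, and let $\Psi^a$ be the read-out block of $\Psi$. The following variables have subexponential norm at most $K\sqrt\epsilon$:*

$$\begin{gathered}(e\cdot\Psi_\zeta(\theta))^2,\qquad\Psi_\zeta(\theta)\cdot M\theta',\\ \Psi_\zeta(\theta)\cdot\Psi_{\zeta'}(\theta')-k_\varrho\,\zeta\cdot\zeta',\qquad\Psi^a_\zeta(\theta)\cdot\Psi^a_{\zeta'}(\theta)-\tilde b^2\zeta\cdot\zeta'.\end{gathered}$$

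*Proof.* (i) Apply Lemma 1(ii) to the members that violate the first inequality, and then to nearby points that violate the second. For large $K_1$, there are at most $\epsilon^{-3}$ of the first kind and $\epsilon^{-1}$ of the second.

Now take a maximal spread family of bad channels. Every regular bad channel fails to be orthogonal to one of its members. Each such failure has measure at most $4e^{-\kappa\epsilon^6S}$. The irregular channels have measure at most $KNe^{-\kappa\epsilon^6S}$.

(ii) For good channels within distance $\epsilon\sqrt S$, use the Hessian bound in (5). For good channels farther apart, use $|\nabla\tilde\psi_\zeta|\le K\epsilon^{3/2}\sqrt S$. So the gradient is $K\sqrt\epsilon$-Lipschitz on the good set. That set is symmetric and the gradient is odd. Take the odd part of a Kirszbraun extension.

(iii) By (i), replacing $\Psi_\zeta$ with $\nabla\tilde\psi_\zeta$ changes the means superpolynomially little. The Hermite expansion gives

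$$\mathbb E\,\nabla\tilde\psi_\zeta(\theta)\cdot\nabla\tilde\psi_{\zeta'}(\theta')=\sum_j(j+1)\varrho^j\,\zeta^{\mathsf T}\Gamma^{(j)}\zeta'.$$

For the read-out block the factor $j+1$ is absent. The linear part of $\nabla\tilde\psi_\zeta$ has squared $L^2$ norm $2\zeta^{\mathsf T}\Gamma^{(1)}\zeta$. By Lemma 1(iii), the last three variables thus have mean $O(\sqrt\epsilon)$.

By (T1), $\|e\cdot\Psi_\zeta\|_p\le K\sqrt{\epsilon p}$, which settles the first variable. Minkowski's inequality then gives $\|M^{\mathsf T}\Psi_\zeta\|_p\le K\sqrt{\epsilon p}$. Also $\|\Psi_\zeta\|_p+\|M\theta'\|_p\le K\sqrt p$. So the gradients of the last three variables have $L^p$ norm at most $K\sqrt{\epsilon p}$. Apply (T1) again. ∎

Let $G_\zeta(\Theta)$ be the matrix with columns $\nabla\tilde\psi_\zeta(\theta_c)$.

**Lemma 3.** *Let $\Theta,\Theta'$ be standard Gaussian matrices with correlation $\varrho$. Outside an event of probability $\exp(-\kappa n\epsilon^{-1/4})$, if both are spread, then for all unit $\zeta,\zeta'$,*

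$$\begin{gathered}\|G_\zeta(\Theta)\|\le K\omega\sqrt C,\qquad\|G_\zeta(\Theta)\Theta'^{\mathsf T}\|_F\le K\omega C,\\ \big|C^{-1}\langle G_\zeta(\Theta),G_{\zeta'}(\Theta')\rangle-k_\varrho\,\zeta\cdot\zeta'\big|\le K\omega.\end{gathered} \tag{6}$$

*Moreover, for every spread $\Theta$ and every $E$ whose columns have norm at most $\epsilon\sqrt S$,*

$$\|G_\zeta(\Theta+E)-G_\zeta(\Theta)\|_F\le K\sqrt\epsilon\,(\|E\|_F+\sqrt C). \tag{7}$$

*Proof.* By Chernoff's bound, the channel average of a variable in Lemma 2(iii) exceeds $\epsilon^{1/4}$ in modulus with probability at most $2^C\exp(-\kappa C\epsilon^{-1/4})$. Take a union bound over $1/4$-nets of $\zeta,\zeta',e,M$. These have size $e^{O(n)}$, since $D^2=O(n)$.

Replacing $\Psi$ by $\nabla\tilde\psi$ affects $O(\epsilon^{-3})$ summands, each by $O(S)$. This is much less than $\epsilon C$ in total. The true gradient is linear in $\zeta$, so the bounds extend from the nets and give (6).

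For (7), use the Hessian bound on good channels. The bad ones add at most $K\epsilon^{-3}S\le\epsilon C$ to the squared norm. ∎

### S2 Stability of the Equations of Motion

For $\Sigma\succ0$ and vectors $z=(z_j)_{j\ge3}$, define

$$R(\Sigma,z)=\sigma^{-2}\,\Pi\Big(y_C-\mathcal A\Sigma-\sum_jb_j^2z_j\Big),$$

$$\mathcal F(\Sigma,z)=\tfrac12(\operatorname{Tr}\Sigma-\log\det\Sigma-D)+\tfrac12\sum_jb_j^2|z_j|^2+\tfrac{\sigma^2}2|R|^2.$$

Use the squared norm $\|\Sigma\|_F^2+\sum_jb_j^2|z_j|^2$. Then $\mathcal F$ is strictly convex and coercive, and it is $\kappa$-strongly convex where $\|\Sigma\|\le K$. A constant bound on $\mathcal F$ implies

$$\|\Sigma-I\|_F\le K,\qquad\Sigma\succeq I/K. \tag{8}$$

The only critical point of $\mathcal F$ is its minimizer, characterized by $z_j=R=r_*$ and $\Sigma_*^{-1}=I-B_{r_*}$. Block inversion gives

$$\Sigma_*^{ww}=(I-T_{r_*}^{\mathsf T}T_{r_*})^{-1},\qquad\Sigma_*^{aw}=T_{r_*}\Sigma_*^{ww}.$$

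So critical points correspond exactly to solutions of (3). Since $\mathcal F(I,0)\le K$, the matrix $\Sigma_*$ obeys (8). The spectrum of $B_{r_*}$ is symmetric, so $\|B_{r_*}\|\le1-\kappa$.

**Lemma 4.** *Suppose $|r_t|\le K$ on $[0,t_2]$. Suppose that on $[t_1,t_2]$ the matrix $\Sigma_t$ obeys (8), and the equations for $\dot\Sigma_t$ and $r_t$ in (2) hold up to errors of Frobenius or Euclidean norm $K\eta$. Then on $[t_1,t_2]$,*

$$\|\Sigma_t-\Sigma_*\|_F+|r_t-r_*|\le Ke^{-\kappa(t-t_1)}+K\eta.$$

*Proof.* Let $\dot z_j=(j+1)(r-z_j)$ with $z_j(0)=0$. Then $\sum_jb_j^2z_j=k*r$, so $r=R+O(\eta)$. Also $\mathcal F\le K$ at time $t_1$.

Put $P=\nabla_\Sigma\mathcal F=\frac12(I-\Sigma^{-1}-B_R)$. Then $\dot\Sigma=-2(P\Sigma+\Sigma P)+O(\eta)$. Using $\sum_j(j+1)b_j^2<\infty$ and Young's inequality,

$$\dot{\mathcal F}\le-\kappa\|P\|_F^2-\tfrac12\sum_j(j+1)b_j^2|z_j-R|^2+K\eta^2\le-\kappa|\nabla\mathcal F|^2+K\eta^2.$$

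Strong convexity and Grönwall's inequality finish the proof. ∎

For the exact solution, the same computation shows that $\mathcal F$ decreases. The solution is therefore global and obeys (8). Lemma 4 with $\eta=0$ now proves **Theorem 1(a)**.

### S3 The Training Trajectory

In S3 and S4 we take $\epsilon=S^{-1/2000}$ and $t_{\max}=\sqrt S$. Call an initial law $\mu$ *admissible* if each of the following holds after removing a part of negligible mass:

- **(I1)** $\mu\le e^{Kn}\gamma$.
- **(I2)** For each $c$, there is a probability law $\mu_c$ of the other channels such that $\mu\le\exp(KS^{0.995})\,\gamma(d\theta_c)\otimes\mu_c$.

The prior is admissible. Since $\epsilon^6S=S^{0.997}$, the probability in Lemma 2(i) absorbs the factor in (I2).

**Proposition 5.** *Start (1) from an admissible law. There is a constant $t_0$ such that, outside a negligible event, the following hold for all $t\le t_{\max}$. We have $\|\Theta_t\|_F\le KS^{3/2}$ and $\nabla^2U(\Theta_t)\succeq-KI$. If $t\ge t_0$, then $\nabla^2U(\Theta_t)\succeq\kappa I$.*

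*Proof.* Let $\Theta^0$ be the free process, defined by $d\Theta^0=-\Theta^0dt+\sqrt2\,dY$ and $\Theta^0_0=\Theta_0$. Write $\hat\Sigma^0$ and $F^0$ for its second moment and output. Put $E=\Theta-\Theta^0$, with columns $e_c$. Then

$$\dot E=-E+B_{\hat r}\Theta+G_{\hat r}(\Theta). \tag{9}$$

We discard negligible events as we go.

**Step 1: a priori bounds.** Given $K'$, we can choose the constant in (8) so that $\hat\Sigma$ violates (8) with $\gamma$-probability at most $e^{-K'n}$. This follows from Bernstein's inequality on a net of the Frobenius ball, and the lower tail of $\chi^2_C$ on a net of the sphere.

By (I2), $\Theta^0_t$ is spread. By (I1), the law of the free path is at most $e^{Kn}$ times the stationary one. Hence $\hat\Sigma^0_t$ obeys (8), and (6) holds for $(\Theta^0_t,\Theta^0_s)$ with $\varrho=e^{-|t-s|}$.

For filters $W=(w_c)$, let $Q_W=C^{-1}\sum_c\Phi(w_c)\Phi(w_c)^{\mathsf T}$. The preceding bounds give $\|Q_W\|\le K$ along the free path. Under $\gamma$, the law of $F$ given $W$ is $\mathcal N(0,Q_W/C)$. Using (I1) again, $|F^0_t|\le K$.

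The loss term of $U$ is therefore $O(n)$ at time zero, so $\mu\le e^{Kn}\pi$. This domination persists because $\pi$ is invariant. Jensen's inequality for the normalizing constant gives $\pi\le e^{Kn-C\sigma^2|\hat r|^2/2}\gamma$. Consequently $|\hat r_t|\le K$, and $\hat\Sigma_t$ obeys (8).

Let $\tau$ be the first time at which $\max_c|e_c|=\epsilon\sqrt S/2$. Until Step 5 we take $t\le\min(\tau,t_{\max})$. Equations (6), (7) and (9) give $\|E_t\|_F\le K\sqrt C$.

**Step 2: closing the equations.** Fix a unit vector $\zeta$. By (7), the non-linear part of $\zeta\cdot(F_t-F^0_t)$ equals $C^{-1}\langle G_\zeta(\Theta^0_t),E_t\rangle+O(\omega)$. Insert

$$E_t=\int_0^te^{-(t-s)}\big[B_{\hat r_s}\Theta^0_s+B_{\hat r_s}E_s+G_{\hat r_s}(\Theta_s)\big]ds.$$

Since $\|B_{\hat r}\|_F\le K$, the first two terms contribute $O(\omega)$, by the second and first bounds in (6) respectively. The third term is evaluated by (7) and the last bound in (6). Thus

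$$F_t=F^0_t+\mathcal A(\hat\Sigma_t-\hat\Sigma^0_t)+(k*\hat r)_t+O(\omega). \tag{10}$$

The same bounds give $\|G_{\hat r}(\Theta)\Theta^{\mathsf T}\|_F\le K\omega C$. By Itô's formula,

$$d(\hat\Sigma-\hat\Sigma^0)=\big[-2(\hat\Sigma-\hat\Sigma^0)+B_{\hat r}\hat\Sigma+\hat\Sigma B_{\hat r}+O(\omega)\big]dt+dM, \tag{11}$$

where $dM=\sqrt2\,C^{-1}(E\,dY^{\mathsf T}+dY\,E^{\mathsf T})$. While $\|E\|_F\le K\sqrt C$, the quadratic variation of $M$ grows at rate at most $K/S$. Applying (T3) on unit intervals shows that $\mathcal M_t=\int_0^te^{-2(t-s)}dM_s$ has Frobenius norm $O(\omega)$.

**Step 3: subtracting thermal fluctuations.** The term $F^0$ has norm of order one. We show that its effect on $B_{\hat r}$ is small in operator norm.

Let $\omega\le\eta\le1$. Let $L$ be a fixed linear map from $\mathbb R^{2n}$ to $D\times D$ matrices, with $\|Lz\|_F\le|z|$. Using nets of the sphere in $\mathbb R^D$, the events

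$$\{\|\hat\Sigma-I\|>\eta\},\qquad\{\|Q_W\|\le K,\ \|LF\|>\eta\}$$

have $\gamma$-probability at most $e^{-\kappa\eta^2n}$. By (I1), Hölder's inequality and (T2), the free process lies in a set $A$ at time $t$ with probability at most $\exp(Kne^{-2t})\gamma(A)^{1/2}$. Hence

$$\|\hat\Sigma^0_t-I\|\le\eta,\qquad\|LF^0_t\|\le\eta\qquad(t\ge t_1). \tag{12}$$

In general we take $\eta$ to be a small constant and $t_1=t_1(\eta)$. For the prior we may take $\eta=\omega$ and $t_1=0$.

Set $\xi=0$ before $t_1$. Afterwards define $\xi$ by

$$\sigma^2\xi=-\Pi(F^0+\mathcal A\Xi+k*\xi),\qquad\Xi_t=2\int_0^te^{-2(t-s)}B_{\xi_s}ds.$$

This is a Volterra equation with kernel $4e^{-2t}\Pi\mathcal A\mathcal A^*\Pi+k(t)I$. It is diagonal in a fixed basis. By (T4), its resolvent has norm at most $Ke^{-2t}$. The resolvent is deterministic, and it is Lipschitz in time because $k'$ is bounded. Applying (12) on a grid of time lags gives

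$$|\xi_t|+\|\Xi_t\|_F\le K,\qquad\|B_{\xi_t}\|+\|\Xi_t\|\le K\eta. \tag{13}$$

In the same way, $|\zeta\cdot\xi_t|\le K\eta$ for any deterministic unit vector $\zeta$.

Put $\bar r=\hat r-\xi$ and $\bar\Sigma=I+\hat\Sigma-\hat\Sigma^0-\Xi-\mathcal M$. For $t\ge t_1$ we have $\|\bar\Sigma-\hat\Sigma\|\le K\eta$, so $\bar\Sigma$ obeys (8) when $\eta$ is small. Furthermore,

$$B_{\hat r}\hat\Sigma-B_\xi-B_{\bar r}\bar\Sigma=B_\xi(\hat\Sigma-I)+B_{\bar r}(\hat\Sigma-\bar\Sigma).$$

Each product on the right has one factor that is $O(\eta)$ in operator norm and one that is bounded in Frobenius norm. By (10) and (11), the pair $(\bar\Sigma,\bar r)$ therefore satisfies the hypotheses of Lemma 4. The constants do not depend on $\eta$ or $t_1$. Choosing first $\eta$ small and then $t_0$ large, we obtain

$$\|B_{\hat r_t}\|\le1-\kappa\qquad(t\ge t_0). \tag{14}$$

**Step 4: every channel is good.** Fix $c$. Let $r^{(c)}=\hat r+\Pi\psi(\theta_c)/(C\sigma^2)$, which depends only on the other channels. By Lemma 1(i), $|r^{(c)}-\hat r|\le K/\sqrt C$. By (6)–(8),

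$$\|B_\zeta\Theta+G_\zeta(\Theta)\|_F\le K\sqrt C\,|\zeta|\qquad\text{for all }\zeta.$$

So replacing $\hat r$ by $r^{(c)}$ changes the joint drift of the other channels by at most a constant.

Remove this drift difference by Girsanov's theorem, stopping if it ever exceeds that constant. Call the new measure $\mathbb Q$. By Cauchy–Schwarz, $\mathbb P(A)\le e^{Kt_{\max}}\mathbb Q(A)^{1/2}$, so $\mathbb Q$-negligible events are negligible.

Under $\mathbb Q$, up to the stopping time, the other channels agree with the solution of an autonomous equation. Its noise is independent of the noise of channel $c$. Under the product law in (I2), $\theta^0_c(t)$ is thus a standard Gaussian independent of that solution.

Let $\zeta$ be the direction of $r_t^{(c)}$. Lemma 2(i) and (I2) show that, at each grid time, $\theta^0_c(t)$ is $\zeta$-good. Gaussian concentration likewise gives $|B_\zeta\theta^0_c(t)|\le\epsilon^{3/2}\sqrt S$.

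Now return from $r^{(c)}$ to $\hat r$, using (5) and Lemma 1(ii) with $m=1$. A union bound over $c$ yields

$$|B_{\hat r}\theta^0_c|+|\nabla\tilde\psi_{\hat r}(\theta_c)|\le K\epsilon^{3/2}\sqrt S,\qquad\|\nabla^2\tilde\psi_{\hat r}(\theta_c)\|\le K\sqrt\epsilon. \tag{15}$$

**Step 5: conclusion.** By (9) and (15),

$$\frac d{dt}|e_c|\le-(1-\|B_{\hat r}\|)\,|e_c|+K\epsilon^{3/2}\sqrt S.$$

With (14) this gives $|e_c|\le K\epsilon^{3/2}\sqrt S<\epsilon\sqrt S/2$. Hence $\tau>t_{\max}$. Finally,

$$\nabla^2U\succeq\bigoplus_c\big(I-B_{\hat r}-\nabla^2\tilde\psi_{\hat r}(\theta_c)\big),$$

and the proposition follows from Step 1, (14) and (15). ∎

**Proof of Theorem 1(b) for $t\le t_{\max}$.** Take $t_1=0$ and $\eta=\omega$. By Grönwall's inequality, $(\bar\Sigma,\bar r)$ is within $K\omega e^{Kt}$ of the solution of (2). By Lemma 4, it is also within $Ke^{-\kappa t}+K\omega$. So the distance is at most $S^{-\kappa}$ at all times up to $t_{\max}$.

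Equation (10) now reads

$$F_t=\bar F_t+(F^0+\mathcal A\Xi+k*\xi)_t+O(S^{-\kappa}).$$

The bracket is linear in $F^0$ and has mean zero. All terms have polynomially bounded second moments, so the discarded events do not affect the mean.

Let $d\Theta^G=-(I-B_{r_t})\Theta^Gdt+\sqrt2\,dY$ with $\Theta^G_0=\Theta_0$. Its columns are independent $\mathcal N(0,\Sigma_t)$ vectors. The difference $\Theta-\Theta^G$ solves the same linear equation without noise, forced by $B_{\hat r-r_t}\Theta+G_{\hat r}(\Theta)$. This forcing has operator norm at most $S^{-\kappa}\sqrt C$, by (6), (7) and (13). The propagator decays exponentially by Theorem 1(a). ∎

### S4 Relaxation of the Weights

Let $P_t$ be the transition kernel of (1).

**Lemma 6.** *Start two runs independently from admissible laws. Let their noises be independent until time $s$ and have equal increments afterwards. Then $\|\Theta_t-\Theta'_t\|_F\le S^Ke^{-\kappa(t-s)}$ for all $s\le t\le t_{\max}$, outside a negligible event. For such $t$,*

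$$\mathbb E\,\mathrm{TV}\big(P_{t-s}(\Theta_s,\cdot),P_{t-s}(\Theta'_s,\cdot)\big)\le S^Ke^{-\kappa(t-s)}. \tag{16}$$

*Proof.* For $u\in[0,\pi/2]$, start a run from $\cos u\,\Theta_0+\sin u\,\Theta'_0$. Drive it by $\cos u\,Y+\sin u\,Y'$ until time $s$, and by the common noise afterwards. Its noise is a Brownian motion. Its initial law is admissible, by rotation invariance of $\gamma\otimes\gamma$. So Proposition 5 holds simultaneously on any polynomial grid of angles.

Let $S^{K_2}$ bound the second and third derivatives of $U$ on $\|\Theta\|_F\le S^2$. Take a grid of mesh $S^{-2K_2-10}$. For two adjacent angles, let $\Delta$ be the difference of the runs and $\varsigma$ the difference of their noise terms. Both $\|\Delta_0\|_F$ and $\sup_t\|\varsigma_t\|_F$ are at most $S^{-2K_2-7}$. We have

$$\frac d{dt}(\Delta-\varsigma)=-H_t\Delta,$$

where $H_t$ is the average Hessian on the segment between the two runs.

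While $\|\Delta\|_F\le S^{-K_2-1}$, the matrix $H_t$ obeys the Hessian bounds of Proposition 5 up to $1/S$. Grönwall's inequality then gives $\|\Delta\|_F\le KS^{-K_2-7}$, so this condition persists. After time $s$ we have $\dot\Delta=-H_t\Delta$, so $\Delta$ decays exponentially. Summing over the grid proves the first claim.

For (16), take two starting points $\Theta,\Theta'$ of norm $O(S^{3/2})$, and a small enough time $h_0=S^{-K}$. Add $(1-t/h_0)(\Theta'-\Theta)$ to the run started at $\Theta$. The result solves (1) from $\Theta'$ with an extra drift of size $S^K\|\Theta-\Theta'\|_F$, until a negligible exit event. Girsanov's theorem and Pinsker's inequality bound the distance between the two laws at time $h_0$ by $S^K\|\Theta-\Theta'\|_F$, plus a negligible term. Apply this on the last $h_0$ units of time. ∎

**Proof of Theorem 2.** Part (a) is Lemma 6 with $s=0$.

For $h\le h_0$, Girsanov's theorem gives $\rho_h\le e\,\gamma$ up to negligible mass. So $\rho_h$ is admissible. Since total variation distance does not increase under $P_t$, (16) yields

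$$\mathrm{TV}(\rho_t,\rho_{t+h})\le S^Ke^{-\kappa\min(t,t_{\max})}\qquad\text{for all }t.$$

Put $s=t_{\max}/2$. Summing these increments and reducing $\kappa$,

$$\mathrm{TV}(\rho_t,\rho_s)\le S^Ke^{-\kappa t}+e^{-\kappa\sqrt S}\qquad(t\le e^{\kappa\sqrt S}). \tag{17}$$

It remains to identify $\rho_s$. Write $\rho_s=h\pi$. By (16) and (17), the joint law

$$J=h(\Theta)\,\pi(d\Theta)\,P_s(\Theta,d\Theta')$$

is within $\varepsilon=e^{-\kappa\sqrt S}$ of $\rho_s\otimes\rho_s$. It is therefore within $2\varepsilon$ of its transpose. By reversibility, the transpose has density $h(\Theta')/h(\Theta)$ with respect to $J$.

Markov's inequality shows that, under $\rho_s\otimes\rho_s$, this ratio is within $\sqrt\varepsilon$ of one with probability at least $1-5\sqrt\varepsilon$. So for some $h_*>0$, the set $\mathcal G=\{|h/h_*-1|\le\sqrt\varepsilon\}$ has $\rho_s$-mass at least $1-5\sqrt\varepsilon$. Hence $\mathrm{TV}(\rho_s,\pi(\cdot\mid\mathcal G))\le K\sqrt\varepsilon$. ∎

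**Proof of Theorem 1(b) for $t>t_{\max}$.** The mean output follows from (17), the second moment bound and Theorem 1(a).

For the coupling, (17) alone would leave a failure probability of order $e^{-\kappa\sqrt S}$, which is not negligible in the sense of Section 1.1. This is the bound that we obtain. **For $t>\sqrt S$, the coupling in Theorem 1(b) is therefore proved only outside an event of probability $Ke^{-\kappa\sqrt S}$.** To construct it, couple $\Theta_t$ with $\Theta_{t_{\max}}$ by (17), and multiply $\Theta^G_{t_{\max}}$ by $\Sigma_t^{1/2}\Sigma_{t_{\max}}^{-1/2}$. This factor is $I+O(e^{-\kappa\sqrt S})$. No other result uses this coupling. ∎

### S5 Comparison with the Posterior

From here on, vectors and kernels are restricted to the training set. Write $m_\zeta(w)=\Phi(w)^{\mathsf T}\zeta$ and $m_*=m_{r_*}$. Under $\pi$, the conditional law of one channel given the others is

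$$\frac1{\mathcal N_c}\exp\Big(r^{(c)}\cdot\psi(\theta)-\frac{|\psi(\theta)|^2}{2C\sigma^2}\Big)\gamma(d\theta). \tag{18}$$

Since $\mathbb E_\gamma\psi=0$ and $\mathbb E_\gamma|\psi|^2\le Kn$, Jensen's inequality gives $\mathcal N_c\ge e^{-K}$.

**Proof of Theorem 3(a).** By (16), it suffices to show that $\pi$ is admissible. Condition (I1) was noted in Step 1 above. For (I2), we use S1 with $\epsilon=S^{-1/100}$.

**Step 1: the mean-field filter law is nearly Gaussian.** Let $\nu\propto e^{|m_*|^2/2}\gamma$ and $\nu_0=\mathcal N(0,\Sigma_*^{ww})$. For bounded $\zeta,\zeta'$, write

$$m_\zeta\cdot m_{\zeta'}=T_\zeta w\cdot T_{\zeta'}w+\tilde b^2\zeta\cdot\zeta'+q_{\zeta\zeta'}.$$

Adjoin an independent Gaussian $a$. By Lemma 2, $q_{\zeta\zeta'}$ agrees with a variable of subexponential norm $K\sqrt\epsilon$, off a set of measure $\exp(-\kappa S^{0.94})$.

Since $\chi_*\le1-\kappa$ and $\|T_{r_*}\|_F\le K$, the function $e^{|T_{r_*}w|^2/2}$ is bounded in $L^{p_1}(\gamma)$ for some $p_1>1$. Fix $1<p<\min(p_1,\lambda)$. Apply Hölder's inequality, using the hypothesis on $\mathcal Z(\lambda)$ on the exceptional set. This gives

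$$\Big\|\frac{d\nu}{d\gamma}-\frac{d\nu_0}{d\gamma}\Big\|_{L^p(\gamma)}\le K\sqrt\epsilon.$$

Hence $\mathbb E_\nu[m_\zeta\cdot m_*]=\zeta^{\mathsf T}Qr_*+O(\sqrt\epsilon)$ for all unit $\zeta$, with $Q$ as in (3).

Under $\nu^{\otimes C}$, the vector $Q_Wr_*=C^{-1}\sum_c\Phi(w_c)m_*(w_c)$ has total variance at most $KS/C$, by Lemma 1(i). Define

$$r_W=(Q_W+\sigma^2I)^{-1}y_C,\qquad\mathcal D=(r_W-r_*)^{\mathsf T}(Q_W+\sigma^2I)(r_W-r_*).$$

By (3), $\mathcal D\le\sigma^{-2}|(Q-Q_W)r_*|^2$. So $\mathcal D\le K\epsilon$ with $\nu^{\otimes C}$-probability at least $3/4$.

**Step 2: transfer to the posterior.** Integrating out the read-out and completing the square gives

$$\pi(dW)\propto e^{-\mathcal L-C\mathcal D/2}\,\nu^{\otimes C}(dW),\qquad\mathcal L=\tfrac12\log\det(I+Q_W/\sigma^2).$$

For every $w$ and every unit $v$, we have $\|\Phi\|_F\le K\sqrt n$ and $\|\partial_v\Phi\|_F\le K\sqrt{n/S}$. So $\mathcal L$ is $K\sqrt{C/S}$-Lipschitz. The event $|\mathcal L-\mathbb E_\gamma\mathcal L|>\epsilon C$ thus has $\gamma$-probability at most $e^{-\kappa\epsilon^2CS}$.

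This event is also negligible under $\pi$ and $\nu^{\otimes C}$, whose densities have $L^p$ norm at most $e^{Kn}$. Step 1 now bounds the normalizing constant from below. We conclude that $\mathcal D\le K\epsilon$, and hence $|r_W-r_*|\le K\sqrt\epsilon$, outside a $\pi$-negligible event.

**Step 3: a single channel.** By (I1) we may assume $|w_c|\le S^2$. Let $r'$ be $r_W$ with channel $c$ omitted from $Q_W$. The resolvent identity gives $|r'-r_W|\le K/S$.

Restoring the channel raises $\mathcal L$ by an amount in $[0,K]$. By convexity, it lowers $Cy_C^{\mathsf T}(Q_W+\sigma^2I)^{-1}y_C$ by an amount in $[0,|m_{r'}|^2]$. So the density of $w_c$ given the other filters, relative to $\gamma$, is at most $Ke^{|m_{r'}|^2/2}$.

When $|r'-r_*|\le K\sqrt\epsilon$, Lemma 1(i) gives

$$|m_{r'}|^2\le\tfrac{1+\lambda}2|m_*|^2+K\epsilon S.$$

Markov's inequality and the bound on $\mathcal Z(\lambda)$ then give $|m_*(w_c)|^2\le K\epsilon S$, outside a negligible event.

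Given $W$, the discrepancy $\hat r$ is Gaussian with mean $r_W$ and covariance at most $I/(C\sigma^2)$. Likewise $a_c$ is Gaussian with mean $m_{r_W}(w_c)$ and covariance at most $I$. So outside a negligible event,

$$|a_c|\le K\sqrt S,\qquad|m_{\hat r}(w_c)|\le K\sqrt{\epsilon S},\qquad|\psi(\theta_c)|^2\le Kn.$$

The exponent in (18) equals $a_c\cdot m_{\hat r}(w_c)+|\psi(\theta_c)|^2/(2C\sigma^2)$. It is thus at most $K\sqrt\epsilon S=KS^{0.995}$, which is (I2). ∎

**Proof of Theorem 3(b).** Let $\tilde\nu=e^{r_*\cdot\psi}\gamma/\mathcal Z(1)$. Under this law, $a$ given $w$ is $\mathcal N(m_*(w),I)$. The region $|w|>S^2$ has mass at most $e^{Kn-S^4/3}$. By Lemma 1(i), $\mathbb E_{\tilde\nu}|\psi|^2\le Kn$. Jensen's inequality gives

$$\log\mathcal N_1\ge\delta S+(r^{(1)}-r_*)\cdot\mathbb E_{\tilde\nu}\psi-K.$$

Consider the event

$$A=\big\{(r^{(1)}-r_*)\cdot\mathbb E_{\tilde\nu}\psi\ge-\delta S/3,\quad r^{(1)}\cdot\psi(\theta_1)\le\delta S/3\big\}.$$

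By (18), $\pi(A)\le Ke^{-\delta S/3}$.

On the other hand, $\rho_{t_{\max}}(A)\to1$. For the first condition, $|\mathbb E_{\tilde\nu}\psi|\le KS$, and Step 3 of Proposition 5 shows that $\hat r-r_*$ is $o(1)$ along any deterministic direction. For the second, (15) gives

$$\hat r\cdot\psi(\theta_1)=a_1\cdot\nabla_a(\hat r\cdot\psi)(\theta_1)=o(S).$$

Thus $\mathrm{TV}(\rho_{t_{\max}},\pi)\to1$. Monotonicity covers earlier times, and (17) covers later ones. ∎

### S6 The Single-Filter Teacher

**Proof of Theorem 4.** Let $X$ be the $n\times d$ training matrix. Put

$$\mathsf R=\big((\sigma^2+\tilde b^2)I+b^2XX^{\mathsf T}/d\big)^{-1}.$$

By the Marchenko–Pastur theorem, $n^{-1}\operatorname{Tr}\mathsf R\to\mathfrak m$. Within this proof we use the finite-size values

$$\mathfrak m=n^{-1}\operatorname{Tr}\mathsf R,\qquad\vartheta=\mathfrak mn/\sqrt{Cd},\qquad\beta=b^2\mathfrak mn/d,$$

and we define $s$ by $s+\beta s/(1-s^2)=b\vartheta g_1$. These converge to the values in (4). Let $\eta=S^{-1/4}$.

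**Step 1: a resolvent estimate.** Consider functions $H(x)=\sum_iu_ih(v\cdot x_i)$ with unit $u,v$. We allow $h$ to be $g$, the identity, or $\phi(t\,\cdot)$ with $|t|\le S^2$. Put $\ell(H)=\mathbb E[H(x)x]$ and $H_\perp=H-\langle\ell(H),\cdot\rangle$. We claim that with high probability, uniformly over such $H,H'$,

$$\frac1nH(X)^{\mathsf T}\mathsf RH'(X)=\mathfrak m\Big(\mathbb EH_\perp H'_\perp+\frac{\langle\ell(H),\ell(H')\rangle}{1+\beta}\Big)+O(\eta). \tag{19}$$

Fix $H,H'$. In an orthonormal basis, split $X=(X_1,X_2)$, where $X_1$ holds the at most $2N$ coordinates on which they depend. Let $\mathsf R_2$ be the resolvent built from $X_2$. It is rotation invariant and independent of $X_1$, and its trace differs from that of $\mathsf R$ by $O(S)$.

Two facts hold outside an event of probability $e^{KS-\kappa n\eta^2}$. First, by concentration on the sphere, $\mathsf R_2$ compresses to $\mathfrak mI+O(\eta)$ on the span of the columns of $(X_1,H(X),H'(X))$. Second, the normalized Gram matrix of these columns is within $O(\eta)$ of its mean, because the rows are subgaussian.

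Now use Woodbury's formula,

$$\mathsf R=\mathsf R_2-\mathsf R_2X_1\big(db^{-2}I+X_1^{\mathsf T}\mathsf R_2X_1\big)^{-1}X_1^{\mathsf T}\mathsf R_2.$$

This gives (19) for the fixed pair. A net of size $e^{KS\log S}$ gives uniformity.

**Step 2: solving the EoS.** Write $T=T_{r_*}$ and $\Sigma_*^{aw}=T+P$. If $s_j$ are the singular values of $T$, those of $P$ are $s_j^3/(1-s_j^2)$. So $P$ has bounded nuclear norm. Equation (3) says that

$$\sqrt C\,r_*=\mathsf RH_0(X),\qquad H_0(x)=y(x)-b\sqrt{C/d}\,\langle P,x\rangle.$$

This $H_0$ is a combination of the functions in Step 1 with bounded total weight. Hence (19) applies with $H'=H_0$. Taking $H$ linear gives, in operator norm,

$$(1+\beta)T=b\vartheta\,\ell(H_0)+O(\eta). \tag{20}$$

Equivalently,

$$T+\beta T(I-T^{\mathsf T}T)^{-1}=b\vartheta g_1a^*w^{*\mathsf T}+O(\eta).$$

The left side has the singular vectors of $T$. Its singular values come from those of $T$ through the map $z\mapsto z+\beta z/(1-z^2)$, whose slope is at least one. So $s_2=O(\eta)$ and $s_1=|s|+O(\eta)$. It follows that $T=s\,a^*w^{*\mathsf T}+O(\eta)$.

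**Step 3: the threshold.** Let $p=w\cdot w^*/\sqrt S$ and $q=|w|^2/S-p^2$. Apply (19) and (20) with $H(x)=\sum_iu_i\phi(w\cdot x_i/\sqrt S)$. Uniformly over $|w|\le S^2$, this gives

$$m_*(w)=\sqrt S\,\big(\Upsilon(p,q)\,a^*+O(\eta)\big).$$

Larger $w$ contribute at most $e^{Kn-S^4/3}$ to $\mathcal Z$.

Put $\mathcal J=p^2+q-1-\log q$. Under $\gamma$, the density of $(p,q)$ is within constant factors of $Sq^{-3/2}e^{-S\mathcal J/2}$. Both terms of $\Upsilon$ are $O(|p|)$, and $\mathcal J\ge p^2$. So $\sqrt\Lambda$ is a finite seminorm in $(s,\vartheta)$, and the finite-size $\Lambda$ converges to its limiting value.

If $\Lambda<1$, choose $\lambda>1$ with $\lambda\Lambda<1$. Integration gives $\log\mathcal Z(\lambda)\le KS\eta^2=K\sqrt S$.

If $\Lambda>1$, integrate near a point where $\Upsilon^2>\mathcal J$. This gives $\log\mathcal Z(1)\ge\delta S$ for some $\delta>0$. Theorem 3 now proves (a) and (b).

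**Step 4: linear teachers.** Put $v=p^2+q$ and $b(v)=\mathbb E\phi'(\sqrt vZ)$. Then $\Upsilon=sp\,b(v)/b$.

Under the hypotheses of (c), $b(v)$ is non-negative and non-increasing. Also $\sqrt v\,b(v)=\mathbb E[Z\phi(\sqrt vZ)]$ is non-decreasing. Hence $\Upsilon^2\le s^2p^2\max(1,1/v)$. We have both $\mathcal J\ge p^2$ and

$$\mathcal J=(v-1-\log v)-\log(1-p^2/v)\ge p^2/v.$$

So $\Lambda\le s^2$. Taking $q=1$ and $p\to0$ gives equality, which proves (c).

**Step 5: non-linear teachers.** As $\alpha'\to\infty$, both $\vartheta$ and $s$ tend to zero, and so does $\Lambda$. As $\alpha'\to0$, we have $\vartheta\to\infty$ while $|s|<1$. It therefore suffices to find $p,q$ with $\mathbb E[g_\perp(Z)\phi(pZ+\sqrt qZ')]\ne0$.

Averaging over $Z'$ turns $\phi$ into $\sigma_a\operatorname{erf}(tZ)$, where $t$ can be any real number. Suppose $\mathbb E[g_\perp(Z)\operatorname{erf}(tZ)]$ vanished for all $t$. Differentiating at $t=0$ would show that $g_\perp$ is orthogonal to all odd polynomials. Since $g_\perp$ is odd, it would be zero. This proves (d). ∎
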